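# How Far Can Synthetic Labels Certify Conditional Coverage? Exact Limits for Threshold Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Li (2026) use synthetic labels to improve conditional coverage, but their distribution-free coverage guarantee remains marginal. We determine how far this guarantee can be strengthened for score-threshold sets. For nonatomic covariates, we prove an instance-wise lower bound on every distribution-free certificate of mean-squared, absolute, or worst-slice coverage error. The bound holds with unlimited synthetic data. For each fixed threshold it is attained asymptotically with one *twin*, a second synthetic label, at each trusted input. Without twins, or with a conditionally independent labeler, only what marginal coverage implies can be certified.

Suppose the threshold has conditional miscoverage exactly $\alpha$ and the miss probability is nondecreasing in the synthetic score. The smallest certifiable mean-squared error is then $2\alpha(1-\alpha)(1-\mathrm{AUC})$, where AUC is the labeler's average within-input area under the ROC curve. When this AUC is one, the minimax certificate from $n$ trusted labels with $k$ twins each has order $n^{-1}+n^{-1/2}k^{-3/4}$. We also obtain the sharp rate for an i.i.d. synthetic pool when the covariates are uniform on $M\gg n^2$ points.

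## 1 Introduction

A prediction set with 90% marginal coverage may miss one outcome in ten at every input. It may instead miss every outcome on one input in ten. With continuous covariates and one trusted label per input, no distribution-free method can rule out the second possibility (Vovk, 2012; Barber et al., 2021).

Chen and Li (2026) add a cheap, possibly biased labeler. They expand the conditional-coverage error of a prediction-powered quantile learner in the numbers of learning, pool, and calibration observations. They attribute the gain to *alignment* between inputs and *residual coupling* within an input. Their expansion needs a regular parametric model, and they caution that their diagnostics give no distribution-free conditional guarantee. We ask how much conditional coverage any procedure can guarantee from such labels.

Residual coupling changes the answer. Let the input be a prompt, and let a human and an automatic judge both score a sampled response. Now sample a second response to the same prompt and show it only to the judge. We call this second synthetic score a twin. If the prompt alone determined whether the human score is covered, a missed response would outrank its twin half the time. If missed responses nearly always outrank their twins, misses cannot be concentrated on a few prompts. The comparison needs no second human label, and a prompt-dependent shift in the judge's scores does not affect it.

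**Contributions.**

- For nonatomic covariates and threshold sets, we find the exact limit of distribution-free certification for three diagnostics. The lower bound allows learned thresholds. One twin attains it asymptotically for every fixed threshold (Theorems 3.1 and 3.2).
- We give a conformal correction with a finite-sample guarantee on every covariate set of mass at least $\delta$. In a Gaussian model with residual correlation $\rho$, and with enough twins and trusted labels, its margin is optimal as $\delta\to0$. That margin is asymptotically $\sqrt{1-\rho^2}$ times the best possible without twins (Corollary 3.6).
- For a fixed threshold, we find the minimax finite-sample cost of certifying mean-squared error, both with twins and with an i.i.d. pool on a large uniform support (Theorem 3.7).

### 1.1 Related Works

**Limits of conditional inference.** Barber et al. (2021) show that coverage $1-\alpha$ on all sets of mass $\delta$ essentially costs as much as marginal coverage $1-\alpha\delta$. Our first lower bound adapts their mixture technique, also used by Barber (2020), so that the synthetic law stays fixed. Repeated *trusted* labels circumvent such results. Lee and Barber (2021) obtain informative regression intervals when the support size is $M\ll n^2$, and Lee, Barber and Willett (2023) control the second moment of conditional miscoverage. We never use two trusted labels at one input.

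**Synthetic labels and side information.** Chen and Li (2026) build on prediction-powered inference (Angelopoulos et al., 2023). Wang et al. (2026) use side information to reduce variance for finite-dimensional coverage conditions of the kind introduced by Gibbs et al. (2025). These methods estimate quantities that trusted data alone can also estimate. Floodgate (Zhang and Janson, 2020) is closer to our use of twins: it resamples a covariate to bound explained variance from below. Section 3.2 compares it with our limit.

**Conjugate distributions.** At a single input, our extremal law is the conjugate distribution of He, Sandomirskiy and Tamuz (2021, Theorem 2), whose result rests on Lorentz (1949). They show that it describes the most informative signal about a binary state that is independent of a given signal. We show that it is the limit of distribution-free certification, that one twin reaches it, and what finite samples cost.

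## 2 Preliminaries and Problem Setting

**Conditional coverage.** Let $P$ be any law of $(X,S,W)\in\mathbb R^p\times\mathbb R\times\mathbb R$. Here $S=S(X,Y)$ is the trusted nonconformity score, and $W$ is the paired synthetic score, written $S^\dagger$ by Chen and Li. A measurable threshold $q$ defines the set $\{y:S(x,y)\le q(x)\}$. Put

$$
I_q=\mathbf 1\{S>q(X)\},\qquad \mu_q(x)=\mathbb E[I_q\mid X=x],\qquad \eta_q(x,w)=\mathbb E[I_q\mid X=x,W=w].
$$

We also write $\mu_q$ for the random variable $\mu_q(X)$, and we drop the subscript when $q$ is fixed.

**Full-resolution diagnostics.** Fix $\alpha,\delta\in(0,1)$. For a random variable $Z\in[0,1]$, define

$$
\operatorname{MSCE}(Z)=\mathbb E(Z-\alpha)^2,\qquad L_1(Z)=\mathbb E|Z-\alpha|,\qquad \operatorname{WS}_\delta(Z)=\min_{0\le t\le1}\Big\{t+\frac{\mathbb E(Z-t)_+}{\delta}\Big\}.
$$

Throughout, $\mathcal T$ denotes any of these three. Every event $A$ of probability at least $\delta$ satisfies $\mathbb E[Z\mid A]\le\operatorname{WS}_\delta(Z)$. For nonatomic $P_X$, the quantity $\operatorname{WS}_\delta(\mu_q)$ is exactly the largest miscoverage on a covariate set of mass at least $\delta$ (Rockafellar and Uryasev, 2002).

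**Synthetic-supervision setting.** Let $G_x$ be the law of $W$ given $X=x$. We observe $n$ i.i.d. trusted triples and an independent pool of $N$ i.i.d. copies of $(X,W)$. Each trusted triple also comes with $k$ twins. Given $X_i$, these are independent draws from $G_{X_i}$, independent of everything else. The case $k=0$ is the design of Chen and Li, with $n$ counting both learning and calibration labels.

**Certificates.** Fix $\gamma\in(0,1)$. A possibly randomized procedure returning a threshold $\widehat q$ and a number $\widehat B$ is *valid for $\mathcal T$* if

$$
\Pr\{\mathcal T(\mu_{\widehat q})\le\widehat B\}\ge1-\gamma\qquad\text{under every law }P.
$$

The diagnostic is computed on a fresh observation with $\widehat q$ held fixed. Taking $\widehat q=q$ audits a given set. Taking $\widehat B=\alpha$ and $\mathcal T=\operatorname{WS}_\delta$ asks for coverage $1-\alpha$ on all sets of mass at least $\delta$.

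## 3 Methodology and Theory

**Roadmap.** We first find the limit of certification and express it through the labeler's AUC. We then use twins in the final conformal correction. Last, we determine the cost of finite samples. All proofs are in Appendix A.

### 3.1 What can be certified?

Let $U$ be uniform on $(0,1)$ and independent of $X$. Define the *conjugate miscoverage*

$$
\mu_q^\sharp(x,u)=G_x\{w:\eta_q(x,w)>u\},\qquad \mu_q^\sharp=\mu_q^\sharp(X,U).
$$

It satisfies $\int_0^1\mu_q^\sharp(x,u)\,du=\mu_q(x)$. It is the conditional miscoverage that would result if all the randomness in $S$ left unexplained by $W$ were a hidden function of the input.

**Theorem 3.1 (Limit of certification).** *Let $P_X$ be nonatomic and let $(\widehat q,\widehat B)$ be valid for $\mathcal T$.*

*(a) For all $n,N,k$, even if the procedure is told the law of $(X,W)$,*

$$
\Pr\{\mathcal T(\mu^\sharp_{\widehat q})\le\widehat B\}\ge1-\gamma .
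$$

*(b) If $k=0$ and the procedure sees only the samples, then for all $n,N$,*

$$
\Pr\{\mathcal T(I_{\widehat q})\le\widehat B\}\ge1-\gamma .
$$

The Bernoulli variable $I_q$ has a law determined by marginal coverage. Part (b) therefore shows that, with nonatomic covariates and an i.i.d. pool, nothing beyond the marginal guarantee can be certified for these diagnostics. One twin closes the whole gap between (b) and (a).

**Theorem 3.2 (One twin attains the limit).** *Let $k=1$ and $N=0$, and let $q$ be fixed or fitted on separate data and then held fixed. There are certificates $\widehat B_n$, valid for $\mathcal T$ at every $n$, such that under every $P$,*

$$
\limsup_{n\to\infty}\widehat B_n\le\mathcal T(\mu_q^\sharp)\qquad\text{almost surely.}
$$

For nonatomic covariates, any level above $\mathcal T(\mu_q^\sharp)$ can thus be certified with probability tending to one. Any lower level is certified with probability at most $\gamma$.

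### 3.2 Which synthetic labels help?

Fix $q$. With an independent uniform tie-breaker $\zeta$, define the upper rank $V=G_X((W,\infty))+\zeta\,G_X(\{W\})$. It is uniform given $X$. Set

$$
\Psi=2\,\mathbb E[I(V-\alpha)]+\alpha^2 .
$$

Let $\operatorname{AUC}(x)$ be the probability that a missed observation at $x$ has a larger synthetic score than an independent covered observation at $x$. Ties count one half, and we set $\operatorname{AUC}(x)=1$ if $\mu(x)\in\{0,1\}$. Call the labeler *monotone* if $\eta(x,w)$ is nondecreasing in $w$.

**Proposition 3.3 (AUC decomposition).** *Under every $P$,*

$$
\operatorname{MSCE}(\mu^\sharp)\le\Psi=\operatorname{MSCE}(\mu)+2\,\mathbb E\big[\mu(X)\{1-\mu(X)\}\{1-\operatorname{AUC}(X)\}\big].
$$

*Equality holds for a monotone labeler. It holds for every labeler once $W$ is replaced by $\eta(X,W)$.*

The certifiable error is the true error plus a term measuring how poorly the labeler ranks outcomes at the same input.

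**Corollary 3.4 (Residual coupling is necessary).** *If $S\perp W\mid X$, then $\mu_q^\sharp$ has the law of $I_q$ for every $q$. If $\mu\equiv\alpha$ and the labeler is monotone, then*

$$
\operatorname{MSCE}(\mu^\sharp)=2\alpha(1-\alpha)\{1-\mathbb E\operatorname{AUC}(X)\}.
$$

Chen and Li show that conditionally independent labels give their estimator no first-order gain under exact specification. For certification with nonatomic covariates, the absence of gain holds for every procedure and needs no model. It covers deterministic teachers and independent samplers from the true conditional law. In contrast, at $\alpha=0.1$ a monotone labeler with AUC $0.95$ lowers the limit for an exact threshold from $0.09$ to $0.009$.

Writing $\eta'=\eta(X,W')$ for a twin $W'$, the proof of Proposition 3.3 also gives

$$
\operatorname{MSCE}(\mu^\sharp)=\operatorname{MSCE}(I)-\tfrac12\mathbb E|\eta-\eta'|.
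$$

Floodgate's target would let one subtract $\frac12\mathbb E(\eta-\eta')^2$. This is strictly smaller unless $|\eta-\eta'|\in\{0,1\}$ almost surely.

### 3.3 Rank-trimmed conformalization

Let $q$ be real valued and learned on separate data. Let $R_i\in\{0,\dots,k\}$ count the twins that outrank $W_i$, with ties broken at random. Choose an integer $j\ge0$ with $t=j/(k+1)<\alpha$, and put $\beta=\delta(\alpha-t)$. Define

$$
r_i=\begin{cases}S_i-q(X_i),&R_i\ge j,\\ -\infty,&R_i<j.\end{cases}
$$

Let $l$ be the least integer with $\Pr\{\operatorname{Bin}(n,1-\beta)\ge l\}\le\gamma$. The final correction is the order statistic $\widehat c=r_{(l)}$, where $r_{(n+1)}=+\infty$.

**Proposition 3.5 (Coverage on every slice).** *Under every $P$, with probability at least $1-\gamma$, we have $\operatorname{WS}_\delta(\mu_{q+\widehat c})\le\alpha$. With $l=\lceil(n+1)(1-\beta)\rceil$ instead, $\mathbb E\operatorname{WS}_\delta(\mu_{q+\widehat c})\le\alpha$.*

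Trimming removes probability exactly $t$ at every input, so the trimmed misses cannot concentrate on a small slice. Only the remaining misses pay the factor $1/\delta$. The labeler is not needed at test time.

Write $z_u$ for the upper $u$-quantile of the standard normal law.

**Corollary 3.6 (Optimal Gaussian margin).** *Let $P_X$ be nonatomic, $0\le\rho<1$, $\sigma=\sqrt{1-\rho^2}$ and $\delta<1/2$. Suppose*

$$
S=q(X)+\rho Z_1+\sigma Z_2,\qquad W=g_X(Z_1).
$$

*Here $q$ is known, $Z_1,Z_2$ are independent standard normals independent of $X$, and each $g_x$ is strictly increasing.*

*(a) Every procedure valid for $\operatorname{WS}_\delta$ with $\widehat B=\alpha$ has, with probability at least $1-\gamma$,*

$$
P_X\{\widehat q-q\ge\rho z_\alpha+\sigma z_{2\delta}\}\ge\tfrac12 .
$$

*In the setting of Theorem 3.1(b), the same holds with margin $z_{2\alpha\delta}$.*

*(b) For each $\varepsilon>0$ and all sufficiently small $\delta$, there are $k,j$ such that $\Pr\{\widehat c\le\rho z_\alpha+\sigma z_\delta+\varepsilon\}\to1$ as $n\to\infty$. For $k=j=0$, the same holds with margin $z_\delta+\varepsilon$.*

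For fixed $a>0$, we have $z_{a\delta}-z_\delta\to0$ as $\delta\to0$. Twins therefore change the optimal median margin from $z_\delta+o(1)$ to $\rho z_\alpha+\sqrt{1-\rho^2}\,z_\delta+o(1)$, whatever the distortions $g_x$.

### 3.4 How many synthetic labels are needed?

Fix a real-valued $q$ and $k\ge1$. Set $\widehat V_i=R_i/k$ and

$$
L_i=2\big(I_i-\mathbf 1\{\widehat V_i\le\alpha\}\big)(\widehat V_i-\alpha),\qquad
\widehat\Psi=\frac1n\sum_{i=1}^nL_i+\alpha^2-\frac2{k+1}\sum_{r=0}^k\Big(\alpha-\frac rk\Big)_+ .
$$

With $\lambda=8\log(1/\gamma)/n$, the *rank certificate* is

$$
\widehat B=\min\Big\{1,\ \widehat\Psi_++\sqrt{\lambda\,(\widehat\Psi_++k^{-3/2})}+\lambda\Big\}.\tag{1}
$$

We study two designs.

- **Twin design.** There are $k\ge1$ twins per trusted input, a pool of any finite size, and no restriction on $P$.
- **Pool design.** There are no twins, the pool has size $N\ge1$, and $P_X$ is known to be uniform on $M$ points. We assume $n^2\le c_0M$ for a small constant $c_0=c_0(\alpha)>0$, and we set $k=N/M$.

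In either design, define the minimax excess

$$
\mathcal E(\psi)=\inf_{\widehat B}\ \sup_{P:\,\Psi(P)\le\psi}\mathbb E_P\big(\widehat B-\Psi(P)\big)_+ .
$$

The infimum is over MSCE certificates for $q$ that are valid under all laws of the design.

**Theorem 3.7 (Sharp resource law).** *Let $\gamma\le1/4$ and $0\le\psi\le\alpha(1-\alpha)/4$. In both designs,*

$$
\mathcal E(\psi)\asymp\min\Big\{1,\ \sqrt{\frac\psi n}+\frac1n+\frac1{\sqrt{nk}\,(1+k)^{1/4}}\Big\},
$$

*with constants depending only on $\alpha$ and $\gamma$. Certificate (1) attains this rate; in the pool design it is applied to inputs shared by the two samples. The lower bound persists when the supremum is restricted to monotone labelers with $\mu\equiv\alpha$.*

The case $\psi=0$ means an exact threshold and AUC one. With twins, the rate is then $n^{-1}+n^{-1/2}k^{-3/4}$. Reaching order $1/n$ takes order $n^{2/3}$ twins per trusted label.

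In the pool design, the certificate at $\psi=0$ vanishes exactly when $n\to\infty$ and $nN/M\to\infty$. The product $nN$ takes the place of $n^2$ in the threshold of Lee and Barber (2021). For comparison, apply Chen and Li's unbiased quadratic estimator with one group per input. Its variance formula contains a term of order $M/n^2$ whenever the mean square of its paired correction is bounded away from zero. Increasing $N$ does not reduce that term.

## 4 Discussion

**What synthetic labels contribute.** Both alignment and residual coupling can reduce learning error. For nonatomic covariates, only coupling strengthens a distribution-free certificate. A labeler that sees only $X$, such as the random forests of Chen and Li, cannot do so.

**Practical design lessons.** Some synthetic queries should go to fresh observations at trusted inputs. For certifying MSCE, monotone labelers should be compared by within-input AUC.

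**Limitations.** Twins must be conditionally independent draws from the same law as the paired synthetic score. Our guarantees are conditional on $X$, not on $(X,W)$, and our lower bounds concern threshold sets. Theorem 3.2 gives no uniform rate, and its construction is not meant for practice. Theorem 3.7 measures excess over $\Psi$, which can exceed the exact limit for a nonmonotone labeler. Its pool version assumes uniform covariates. We report no experiments.

## 5 Conclusion

Synthetic labels coupled to trusted outcomes support distribution-free guarantees beyond marginal coverage. For nonatomic covariates and fixed threshold sets, the conjugate miscoverage gives their exact asymptotic reach. One twin per trusted input attains this limit, and further twins reduce the finite-sample cost.

## References

- Angelopoulos, A. N., Bates, S., Fannjiang, C., Jordan, M. I., and Zrnic, T. (2023). Prediction-powered inference. *Science* 382.
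- Barber, R. F. (2020). Is distribution-free inference possible for binary regression? *Electronic Journal of Statistics* 14.
- Barber, R. F., Candès, E. J., Ramdas, A., and Tibshirani, R. J. (2021). The limits of distribution-free conditional predictive inference. *Information and Inference* 10.
- Chen, Q., and Li, B. (2026). How synthetic labels improve conformal prediction: A perspective on conditional coverage. arXiv:2609.33482.
- Gibbs, I., Cherian, J. J., and Candès, E. J. (2025). Conformal prediction with conditional guarantees. *JRSS B* 87.
- He, K., Sandomirskiy, F., and Tamuz, O. (2021). Private private information. arXiv:2112.14356.
- Joag-Dev, K., and Proschan, F. (1983). Negative association of random variables with applications. *Annals of Statistics* 11.
- Kaas, R., and Buhrman, J. M. (1980). Mean, median and mode in binomial distributions. *Statistica Neerlandica* 34.
- Lee, Y., and Barber, R. F. (2021). Distribution-free inference for regression: discrete, continuous, and in between. arXiv:2105.14075.
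- Lee, Y., Barber, R. F., and Willett, R. (2023). Distribution-free inference with hierarchical data. arXiv:2306.06342.
- Lorentz, G. G. (1949). A problem of plane measure. *American Journal of Mathematics* 71.
- Rockafellar, R. T., and Uryasev, S. (2002). Conditional value-at-risk for general loss distributions. *Journal of Banking & Finance* 26.
- Vovk, V. (2012). Conditional validity of inductive conformal predictors. *ACML*.
- Wang, G., Peng, L., Liu, L., and Zou, C. (2026). Moment-calibrated conformal prediction with side information. arXiv:2610.15268.
- Zhang, L., and Janson, L. (2020). Floodgate: inference for model-free variable importance. arXiv:2007.01283.

## A Technical Results and Proofs

### A.1 The limit of certification

**Proof of Theorem 3.1.** (a) Let $F_{x,w}$ be the conditional CDF of $S$. Represent $P$ by drawing $(X,W)$ and an independent uniform $U$, and setting $S=F_{X,W}^{-1}(1-U)$. For every $q$, we have $S>q(X)$ exactly when $U<\eta_q(X,W)$. Hence

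$$
\Pr\{S>q(X)\mid X,U\}=\mu_q^\sharp(X,U).\tag{2}
$$

Partition $\mathbb R^p$ into $J$ cells of mass $1/J$, and let $j(x)$ be the cell of $x$. For $\omega\in(0,1)^J$, define $P_\omega$ by replacing $U$ with $\omega_{j(X)}$. This preserves the law of $(X,W)$, and hence the laws of the twins and the pool. Under $P_\omega$, the conditional miscoverage of $q$ is $\mu_q^\sharp(x,\omega_{j(x)})$.

Generate data from $P$ using $U_1,\dots,U_n$, and compute $(\widehat q,\widehat B)$. Draw an independent uniform vector $\omega'\in(0,1)^J$. Form $\omega$ from $\omega'$ by overwriting each cell that contains a trusted input with the $U_i$ of its first such input. Then $\omega$ is uniform, and it is independent of the covariates, the synthetic scores, and the procedure's randomness.

Replacing each $U_i$ by $\omega_{j(X_i)}$ gives a data set that, given $\omega$, is distributed according to $P_\omega$. It equals the original data unless two trusted inputs share a cell. Let $\nu_\omega$ be the law of $\mu^\sharp_{\widehat q}(X,\omega_{j(X)})$ for a fresh $X$. Validity under each $P_\omega$ gives

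$$
\Pr\{\mathcal T(\nu_\omega)\le\widehat B\}\ge1-\gamma-\frac{n^2}{2J}.
$$

Let $\mathsf W$ be the Wasserstein-1 distance, which is the $L_1$ distance between CDFs. Let $\nu^\sharp$ be the law of $\mu^\sharp_{\widehat q}$. At most $n$ cells were overwritten, so $\mathsf W(\nu_\omega,\nu_{\omega'})\le n/J$. Given $\widehat q$, the CDF of $\nu_{\omega'}$ at any point is a sum of $J$ independent variables in $[0,1/J]$, and its mean is the CDF of $\nu^\sharp$. Thus $\mathbb E\,\mathsf W(\nu_{\omega'},\nu^\sharp)\le1/(2\sqrt J)$.

Each diagnostic is $(2/\delta)$-Lipschitz in $\mathsf W$. By Markov's inequality,

$$
\Pr\{\mathcal T(\mu^\sharp_{\widehat q})\le\widehat B+\varepsilon\}\ge1-\gamma-\frac{n^2}{2J}-\frac2{\delta\varepsilon}\Big(\frac nJ+\frac1{2\sqrt J}\Big).
$$

Let $J\to\infty$ and then $\varepsilon\downarrow0$.

(b) Represent the whole pair $(S,W)$ as a measurable function of $(X,U)$, and again replace $U$ by $\omega_{j(X)}$. The conditional probability in (2) is now $I_q$ itself. Repeat the argument, overwriting the cells of all $n+N$ observations. There are no twins, so the two data sets agree whenever these observations occupy distinct cells. The same bounds hold with $n+N$ in place of $n$. ∎

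**Proof of Theorem 3.2.** Put $H(t)=\mathbb E(\mu-t)_+$ and $H^\sharp(t)=\mathbb E(\mu^\sharp-t)_+$. For measurable $a:\mathbb R^{p+1}\to[0,1]$, let $\bar a(x)=\int a(x,w)\,G_x(dw)$. With $W'$ the twin, define

$$
e(a)=\mathbb E[I\{1-a(X,W)\}],
$$

$$
v(a,t)=\mathbb E[a(X,W)a(X,W')]-2t\,\mathbb Ea(X,W)+t^2=\mathbb E\{\bar a(X)-t\}^2 .
$$

Since $\mu(X)\le\mathbb E[I(1-a)\mid X]+\bar a(X)$, we have

$$
H(t)\le e(a)+\sqrt{v(a,t)}.\tag{3}
$$

*The right side can equal $H^\sharp(t)$.* For $t\in\{0,1\}$ take $a\equiv t$. Otherwise, let $u_t(x)$ be a $(1-t)$-quantile of $\eta(x,W)$ under $G_x$. Set $a=1$ where $\eta>u_t(x)$ and $a=0$ where $\eta<u_t(x)$. On ties, choose its value so that $\bar a\equiv t$. Then $v(a,t)=0$.

If $u\ge u_t(x)$, then $\{\eta>u\}\subseteq\{a=1\}$. If $u<u_t(x)$, then $\{a>0\}\subseteq\{\eta>u\}$. In both cases,

$$
\mathbb E[\mathbf 1\{\eta>u\}(1-a)\mid X=x]=(\mu^\sharp(x,u)-t)_+ .
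$$

Integrating over $u$ and $x$ gives $e(a)=H^\sharp(t)$.

*Construction.* Enumerate as $a_1,a_2,\dots$ the functions that take rational values in $[0,1]$ on finitely many disjoint dyadic cubes and vanish elsewhere. They uniformly approximate every compactly supported continuous function into $[0,1]$. They are therefore $L_1$-dense among $[0,1]$-valued functions under every law of $(X,W)$.

Let $\widehat e,\widehat v$ replace the three expectations defining $e,v$ by sample averages. With $\epsilon_n=\sqrt{\log(8n/\gamma)/(2n)}$, set

$$
\widehat H(t)=1\wedge\min_{i\le n}\Big[\widehat e(a_i)+\epsilon_n+\{\widehat v(a_i,t)+3\epsilon_n\}_+^{1/2}\Big].
$$

Apply Hoeffding's inequality to these $3n$ averages and to $\bar I=n^{-1}\sum_iI_i$. With probability at least $1-\gamma$, all are within $\epsilon_n$ of their means. On that event, (3) gives $H\le\widehat H$ on $[0,1]$, and also $\mathbb E\mu\ge\bar I-\epsilon_n$. Now

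$$
\operatorname{MSCE}(\mu)=2\int_0^1H(t)\,dt-2\alpha\,\mathbb E\mu+\alpha^2,\qquad L_1(\mu)=2H(\alpha)-\mathbb E\mu+\alpha,
$$

and $\operatorname{WS}_\delta(\mu)=\min_t\{t+H(t)/\delta\}$. Substituting $\widehat H$ for $H$ and $\bar I-\epsilon_n$ for $\mathbb E\mu$ gives valid certificates.

*Limit.* Almost surely, all the countably many averages converge. The right side of (3) is $L_1$-continuous in $a$, so $\limsup_n\widehat H(t)\le H^\sharp(t)$ for every $t$. Since $\mathbb E\mu^\sharp=\mathbb E\mu$, the three formulas give the claim. For the integral, use the reverse Fatou lemma. ∎

### A.2 Ranks and residual coupling

**Proof of Proposition 3.3 and Corollary 3.4.** Given $X$, let $(I',W',V')$ be an independent copy of $(I,W,V)$. Since $V'$ is uniform,

$$
2\,\mathbb E[IV\mid X]=2\Pr\{I=1,\,V'<V\mid X\}.
$$

By symmetry, the part with $I'=1$ equals $\mu^2$. The part with $I'=0$ equals $2\mu(1-\mu)(1-\operatorname{AUC})$. This proves the formula for $\Psi$.

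The larger upper rank belongs to the smaller synthetic score. Symmetry therefore also gives

$$
2\,\mathbb E[IV\mid X]=\mathbb E[\eta(X,W\wedge W')\mid X]\ge\mathbb E[\eta\wedge\eta'\mid X]=\int_0^1\mu^\sharp(X,u)^2\,du .
$$

Equality holds when $\eta$ is nondecreasing in $w$. As $\mathbb E\mu^\sharp=\mathbb EI$, this proves the inequality and its equality case. Replacing $W$ by $\eta(X,W)$ preserves $\mu^\sharp$ and makes the labeler monotone. The last display of Section 3.2 follows from $\eta\wedge\eta'=(\eta+\eta'-|\eta-\eta'|)/2$.

If $S\perp W\mid X$, then $\eta_q=\mu_q$ almost surely. So $\mu_q^\sharp=\mathbf 1\{\mu_q(X)>U\}$, which has the law of $I_q$. The remaining claim is the case $\mu\equiv\alpha$ of the proposition. ∎

### A.3 Rank-trimmed conformalization

**Proof of Proposition 3.5.** Consider a fresh observation with its own twins, rank $R$ and trimmed residual $r$. Given $X$, the rank is uniform on $\{0,\dots,k\}$. Thus $\mu_{q+c}(X)\le t+\Pr\{r>c\mid X\}$ for each $c\in[-\infty,\infty]$, and so

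$$
\operatorname{WS}_\delta(\mu_{q+c})\le t+\Pr\{r>c\}/\delta .\tag{4}
$$

Let $c^*=\inf\{c:\Pr(r\le c)\ge1-\beta\}$. If $\widehat c\ge c^*$, the right side of (4) at $c=\widehat c$ is at most $\alpha$. Otherwise at least $l$ residuals lie below $c^*$. Each does so with probability at most $1-\beta$, so this event has probability at most $\gamma$.

For the second choice of $l$, exchangeability gives $\Pr\{r>\widehat c\}\le\beta$. Take expectations in (4). ∎

**Proof of Corollary 3.6.** (a) Write $c(x)=\widehat q(x)-q(x)$. By (2),

$$
\mu^\sharp_{\widehat q}(x,u)=\Pr\{\rho Z_1+\sigma z_u>c(x)\}.
$$

Suppose $A=\{x:c(x)<\rho z_\alpha+\sigma z_{2\delta}\}$ has mass at least $1/2$. The event $\{X\in A,\ U\le2\delta\}$ then has probability at least $\delta$, and $\mu^\sharp_{\widehat q}>\alpha$ on it. Hence $\operatorname{WS}_\delta(\mu^\sharp_{\widehat q})>\alpha$. By Theorem 3.1(a), this happens with probability at most $\gamma$.

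For the second claim, note that $\operatorname{WS}_\delta(I_{\widehat q})=\min\{1,\mathbb EI_{\widehat q}/\delta\}$. This exceeds $\alpha$ if $c(x)<z_{2\alpha\delta}$ on at least half the inputs. Apply Theorem 3.1(b).

(b) Since $l/n\to1-\beta$, we have $\Pr\{\widehat c\le c\}\to1$ whenever $\Pr\{r>c\}<\beta$. Fix $t_0\in(0,\alpha)$ with $z_{t_0}\le z_\alpha+\varepsilon/2$, and put $c=\rho z_{t_0}+\sigma z_{\delta(\alpha-t_0)}$. Let $k\to\infty$ with $j/(k+1)\to t_0$. Then $R/k\to V$ almost surely, so

$$
\Pr\{r>c\}\to\Pr\{\rho Z_1+\sigma Z_2>c,\ Z_1<z_{t_0}\}\le(1-t_0)\,\delta(\alpha-t_0).
$$

Meanwhile $\beta\to\delta(\alpha-t_0)$, so $\Pr\{r>c\}<\beta$ for large $k$. For small $\delta$ we have $c\le\rho z_\alpha+\sigma z_\delta+\varepsilon$. When $k=j=0$, every $c>z_{\alpha\delta}$ satisfies $\Pr\{r>c\}<\beta$, and $z_{\alpha\delta}<z_\delta+\varepsilon$ for small $\delta$. ∎

### A.4 Upper bound in Theorem 3.7

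**Twin design.** Given $(X,I,V)$, the rank $R$ is $\operatorname{Bin}(k,V)$. Marginally it is uniform on $\{0,\dots,k\}$. Hence $\mathbb E\widehat\Psi=\Psi$. Also $L\ge0$. We first show that

$$
\mathbb EL^2\le4y,\qquad y:=\Psi+k^{-3/2}.\tag{5}
$$

Let $D=\mathbf 1\{I\ne\mathbf 1(V\le\alpha)\}$ and $s=|V-\alpha|$. Since $\mathbb E[\mathbf 1(V\le\alpha)(V-\alpha)]=-\alpha^2/2$, we have $\Psi=2\,\mathbb E[Ds]$. Since $\Pr\{s\le u\}\le2u$,

$$
\Psi/2\ge\int_0^\infty(\mathbb ED-2u)_+\,du=(\mathbb ED)^2/4 .
$$

On $D=1$, use $L^2\le4(\widehat V-\alpha)^2$, whose conditional mean is at most $4s^2+1/k$. This gives

$$
\mathbb E[DL^2]\le2\Psi+\sqrt{2\Psi}/k\le3\Psi+1/(2k^2).
$$

On $D=0$, the event $L>2u$ requires $\widehat V$ to deviate from $V$ by more than $s+u$ in a specified direction. By Hoeffding's inequality, its conditional probability is at most $e^{-2ks^2}e^{-2ku^2}$. The conditional mean of $L^2$ is therefore at most $(2/k)e^{-2ks^2}$. Integrating over the uniform variable $V$ gives $\mathbb E[(1-D)L^2]\le\sqrt{2\pi}\,k^{-3/2}$. This proves (5).

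For $\theta\ge0$, nonnegativity of $L$ gives $\mathbb Ee^{-\theta L}\le\exp(-\theta\,\mathbb EL+\theta^2\mathbb EL^2/2)$. Put $\widehat y=\widehat\Psi_++k^{-3/2}$. By Chernoff's bound and (5), with probability at least $1-\gamma$,

$$
y\le\widehat y+\sqrt{\lambda y}.
$$

This implies $\sqrt y\le\sqrt{\widehat y}+\sqrt\lambda$, and then $y\le\widehat y+\sqrt{\lambda\widehat y}+\lambda$. Since $\operatorname{MSCE}(\mu)\le\min\{1,\Psi\}$, certificate (1) is valid.

By (5), $\mathbb E|\widehat\Psi_+-\Psi|\le2\sqrt{y/n}$, so $\mathbb E\widehat y\le(\sqrt y+n^{-1/2})^2$. Jensen's inequality yields

$$
\mathbb E(\widehat B-\Psi)_+\le C_\gamma\Big\{\sqrt{(\Psi+k^{-3/2})/n}+1/n\Big\}.\tag{6}
$$

The excess is also at most one, which gives the stated rate.

**Pool design.** Put $k_0=\max\{1,\lfloor k\rfloor\}$. Call a support point *usable* if it has at least one trusted observation and at least $k_0$ pool observations. At each of the $n'$ usable points, take the first trusted observation and treat the first $k_0$ pool scores as its twins. Apply (1) with $(n',k_0)$, and return $1$ if $n'=0$.

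Given $n'$, the usable set is a uniformly random subset of that size. Given all covariates, the resulting variables $L$ are independent, with the same conditional laws as in the twin design. Put $f(x)=\mathbb E[e^{\theta(L-\mathbb EL)}\mid X=x]$. By Maclaurin's inequality,

$$
\mathbb E\Big[\prod_{x\text{ usable}}f(x)\,\Big|\,n'\Big]\le\{\mathbb Ef(X)\}^{n'}\qquad\text{for all real }\theta .
$$

So the centered sum has moment generating function at most that of an i.i.d. sum. Expanding at $\theta=0$ gives the same comparison for variances. Validity and (6) therefore hold given $n'\ge1$, with $(n',k_0)$ in place of $(n,k)$.

A point has a trusted observation with probability at least $1-e^{-n/M}\ge n/(2M)$. If $k<1$, it has a pool observation with probability at least $k/2$. If $k\ge1$, it has at least $k_0$ of them with probability at least $1/2$, because a binomial median is at least the floor of the mean (Kaas and Buhrman, 1980). Hence $\bar n:=\mathbb En'\ge n\min\{1,k\}/4$.

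Increasing functions of distinct multinomial counts are nonpositively correlated (Joag-Dev and Proschan, 1983), and the two samples are independent. Thus $\operatorname{Var}n'\le\bar n$ and $\Pr\{n'<\bar n/2\}\le4/\bar n$. The expected excess is at most

$$
\min\Big\{1,\ C\sqrt{(\psi+k_0^{-3/2})/\bar n}+C/\bar n\Big\}.
$$

For $k\ge1$ this is the stated rate. For $k<1$ it is at most a constant times $\min\{1,(nk)^{-1/2}\}$. ∎

### A.5 Lower bound in Theorem 3.7

Let $\Phi$ and $\varphi$ be the standard normal CDF and density. Set

$$
z=z_\alpha,\qquad c_1=\min\{\varphi(z)^2,\ \alpha(1-\alpha)/36\},\qquad c_0=c_1^2/20,\qquad k_*=k\sqrt{1+k}.
$$

Take $X$ uniform on $M$ points and $S=q(X)+2I-1$, so that it suffices to specify $(I,W)$. Let $K$ count the twins of one trusted observation together with the pool observations at its input.

In the pool design, $K\sim\operatorname{Bin}(N,1/M)$, so $\mathbb EK^{3/2}\le(\mathbb EK\,\mathbb EK^2)^{1/2}\le k_*$. In the twin design, $K=k+\operatorname{Bin}(N,1/M)$, and we are free to take $M$ large. In both designs we may thus assume $n^2\le c_0M$ and $\mathbb EK^{3/2}\le2k_*$.

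We use two priors $\Pi_0,\Pi_1$, each drawing the conditional law of $(I,W)$ i.i.d. over support points. Consider one pair $(I,W)$ with $j$ further synthetic scores at the same point. Let $p_0,p_1$ be their prior-averaged densities, and let $h_j^2=\int(\sqrt{p_0}-\sqrt{p_1})^2$.

**Lemma A.1 (Reduction to two priors).** *Suppose that:*

1. *$G_x$ has the same distribution under both priors;*
2. *every law drawn from $\Pi_0$ has $\Psi=\psi_0\le\psi$;*
3. *under $\Pi_1$, $(\mu(x)-\alpha)^2$ has mean $\psi_0+\Delta$ with $\Delta\ge c_1/n$;*
4. *$n\,\mathbb Eh_K^2\le1/16$.*

*Then $\mathcal E(\psi)\ge\Delta/8$.*

**Proof.** Under $\Pi_1$, the MSCE is an average of $M$ independent variables in $[0,1]$. By Chebyshev's inequality, it falls below $\psi_0+\Delta/2$ with probability at most $4/(M\Delta^2)\le1/5$. A valid certificate is thus at least $\psi_0+\Delta/2$ with probability at least $3/4-1/5$.

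Trusted inputs collide with probability at most $n^2/(2M)\le1/20$. Given covariates without such a collision, the data are independent across support points. Points with no trusted observation have the same law under both priors. Squared Hellinger distance is subadditive over products, and Hellinger distance dominates total variation. The two data laws are therefore within total variation distance

$$
1/20+(n\,\mathbb Eh_K^2)^{1/2}\le1/20+1/4 .
$$

Under $\Pi_0$, it follows that $\widehat B-\Psi\ge\Delta/2$ with probability at least $1/4$. ∎

**The trusted-label terms.** Let $W$ be uniform on $(0,1)$. Put

$$
\epsilon_0=\frac{\psi}{\alpha(1-\alpha)},\qquad \sqrt{\epsilon_1}=\sqrt{\epsilon_0}+\frac1{6\sqrt n}.
$$

Both $\epsilon_0$ and $\epsilon_1$ are below $1/2$.

The prior $\Pi_0$ is a single law. With probability $1-\epsilon_0$ an observation has $I=\mathbf 1\{W>1-\alpha\}$. Otherwise $I$ is an independent Bernoulli$(\alpha)$ variable. This law is monotone, with $\mu\equiv\alpha$ and $\Psi=\epsilon_0\alpha(1-\alpha)=\psi$.

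Under $\Pi_1$, the choice is made once per support point. With probability $1-\epsilon_1$, the point always has $I=\mathbf 1\{W>1-\alpha\}$. Otherwise $I$ is constant there, equal to a Bernoulli$(\alpha)$ draw. Thus

$$
\Delta=\alpha(1-\alpha)(\epsilon_1-\epsilon_0)=\alpha(1-\alpha)\Big\{\frac{\sqrt{\epsilon_0}}{3\sqrt n}+\frac1{36n}\Big\}.
$$

The laws defining $h_j$ mix the same two components with weights $\epsilon_0$ and $\epsilon_1$. By data processing, $h_j^2\le2(\sqrt{\epsilon_1}-\sqrt{\epsilon_0})^2=1/(18n)$. Lemma A.1 gives $\mathcal E(\psi)\gtrsim\sqrt{\psi/n}+1/n$.

**The synthetic-label term.** Give each support point independent standard normal parameters $(\theta,\xi)$. Each observation has a fresh standard normal $Z$. For $b\in[0,1]$, set

$$
W=\theta+Z,\qquad Y_b=(1-b)Z+b\theta+\sqrt{2b(1-b)}\,\xi,\qquad I=\mathbf 1\{Y_b>z\}.
$$

The prior $\Pi_0$ uses $b=0$. All its laws are monotone, with $\mu\equiv\alpha$ and $\Psi=0$. The prior $\Pi_1$ uses a value $b_1>0$ chosen below.

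*Separation.* The variable $Y_{b_1}$ is standard normal. It equals $(1-b_1)Z+s\Xi$, where $\Xi$ is a standard normal function of $(\theta,\xi)$ and $s^2=1-(1-b_1)^2\ge b_1$. Hence $\mathbb E[(\mu-\alpha)\Xi]=\mathbb E[I\Xi]=s\varphi(z)$. By Cauchy–Schwarz, $\Delta\ge b_1\varphi(z)^2$.

*Information.* We claim that, for an absolute constant $C_*$,

$$
h_j^2\le C_*b_1^2j^{3/2}\qquad(j\ge0).\tag{7}
$$

For every $b$, the pair $(Y_b,W)$ is centered Gaussian with variances $1$ and $2$ and covariance $1$. So $h_0=0$.

For $j\ge1$, let $\mathcal F$ be generated by all $j+1$ synthetic scores, whose law does not depend on $b$. Given $\mathcal F$, the variance of $\theta$ is $v=1/(j+2)$. Since $Z=W-\theta$, the variable $Y_b$ is conditionally normal with mean and variance

$$
T_b=\mathbb E[(1-b)Z+b\theta\mid\mathcal F],\qquad \sigma_b^2=v+2b(1-b)(1-2v)\in[v,\tfrac12].
$$

Thus $\Pr\{I=1\mid\mathcal F\}=\Phi(y_b)$, where $y_b=(T_b-z)/\sigma_b$. The variable $T_b$ is normal with variance $1-\sigma_b^2\ge1/2$, so the density of $y_b$ is at most $\sigma_b$. With dots denoting derivatives in $b$,

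$$
\dot y_b=\frac{\dot T_b}{\sigma_b}-y_b\frac{\dot\sigma_b}{\sigma_b},\qquad \|\dot T_b\|_2\le\|\theta-Z\|_2=\sqrt2,\qquad \Big|\frac{\dot\sigma_b}{\sigma_b}\Big|\le\sigma_b^{-2}.
$$

Let $\Lambda=\arcsin\sqrt\Phi$, so that $\Lambda'=\varphi/(2\sqrt{\Phi(1-\Phi)})$. By Mills' ratio, $\Lambda'$ is bounded and $\int y^2\Lambda'(y)^2\,dy<\infty$. Therefore

$$
\Big\|\frac d{db}\Lambda(y_b)\Big\|_2\le C\sigma_b^{-1}+C\sigma_b^{1/2}\sigma_b^{-2}\le2Cv^{-3/4}.
$$

A chord of the unit circle is no longer than its arc. So the Hellinger distance between Bernoulli laws with means $\Phi(y)$ and $\Phi(y')$ is at most $|\Lambda(y)-\Lambda(y')|$. Minkowski's inequality now gives

$$
h_j\le\|\Lambda(y_{b_1})-\Lambda(y_0)\|_2\le2Cb_1(j+2)^{3/4}.
$$

Since $j+2\le3j$, this proves (7).

*Conclusion.* Take $b_1=\min\{1,(32C_*nk_*)^{-1/2}\}$. Then (7) gives $n\,\mathbb Eh_K^2\le1/16$. If $b_1\ge1/n$, Lemma A.1 gives $\mathcal E(\psi)\ge b_1\varphi(z)^2/8$. If $b_1<1/n$, the trusted-label bound already gives $\mathcal E(\psi)\gtrsim b_1$. Combining the two constructions,

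$$
\mathcal E(\psi)\gtrsim\sqrt{\psi/n}+1/n+\min\{1,(nk_*)^{-1/2}\},
$$

which implies the stated lower bound. ∎
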